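# An Approximation Scheme for Non-Negative PCA of Arbitrary Data with Random Feature Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative principal component analysis is NP-hard to approximate within some constant factor, and the general theory of proximal gradient methods guarantees only a stationary point. We study the problem when the data set is arbitrary and each feature is multiplied by an independent uniform sign. For fixed $\epsilon,\delta>0$ we give a polynomial-time algorithm which attains a $1-\epsilon$ fraction of the global optimum with probability $1-\delta$. The degree of the polynomial is absolute, but its leading constant grows like a tower in $1/\epsilon$. In this model there are fewer than two strict local optima on average, and with high probability all are nearly global when a strict global optimum is delocalized. Adding a sufficiently strong and flat non-negative signal on $k$ features leaves exactly one, except with probability $2^{1-k/13}$. In contrast, with an MCP regularizer of general strength the problem is NP-hard for every choice of signs.

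## 1 Introduction

Given data $x_1,\dots,x_n\in\mathbb R^d$ and $A=\frac1n\sum_jx_jx_j^T$, the first non-negative sparse principal component solves

$$\min\ \Phi(w):=-\tfrac12w^TAw+g(w)\quad\text{s.t.}\quad\|w\|\le1,\ w\ge0, \tag{1}$$

where $g$ is a regularizer. This is the example and test problem of Metel and Takeda (2019), whose stochastic proximal algorithms MBSPA and VRSPA find approximate stationary points. Their experiments compare objective values, on which stationarity gives no bound. We ask when the global optimum is within reach.

For $g=0$, problem (1) without the constraint $w\ge0$ is an eigenvalue problem. With the constraint it has no approximation scheme unless P = NP. We show that this difficulty requires a special alignment between the data and the orthant. Every matrix $A$ is tractable on most of the $2^d$ orthants.

*The random sign model:* An adversary chooses $A\succeq0$. Signs $s\in\{\pm1\}^d$ are then drawn uniformly, and the algorithm receives $D_sAD_s$, where $D_s=\operatorname{diag}(s)$. The spectrum and the magnitudes of all correlations remain worst-case. Every distribution which is invariant under changing the signs of features is a mixture of such models, including discrete, heavy-tailed and dependent ones. Random signs destroy a non-negative signal, so we treat an added signal separately.

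Our positive results are stated for $g=0$. If $0\le g\le\bar g$, the algorithmic guarantees carry over to (1) with an extra additive error $\bar g$. For the MCP parameters in the experiments of Metel and Takeda, $\bar g=1/(2d)$.

**Related work:** Asteris et al. (2014) give an approximation scheme when the spectrum of $A$ decays. Montanari and Richard (2016) find the optimal value in Gaussian spiked models and approach it by message passing. Bandeira et al. (2020) show that the natural semidefinite relaxation is not tight for Gaussian noise, and give evidence that certifying the optimal value is hard. Our algorithms do not produce certificates. Yi and Neykov (2020) analyze a cone projected power method, and Fattahi and Sojoudi (2020) exclude spurious local minima in a robust rank-one formulation.

The random sign model comes from the average-case analysis of pivoting methods (Haimovich, 1983; Adler and Megiddo, 1985; Todd, 1986). Counting by sign changes goes back to Wendel (1962). The description of stationary points through principal submatrices is due to Seeger (1999). We know of no earlier approximation scheme for (1) with $g=0$ that allows both an arbitrary spectrum and arbitrary dependence between features.

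**Our contributions:**

- We give an approximation scheme for every matrix in the random sign model (Theorem 12). It is built on a fully polynomial local method, which alone suffices when the optimum is strict and delocalized (Corollary 10).
- We count local optima exactly for generic matrices. On average, the sign constraints act like deleting a random half of the features and leaving the rest unconstrained (Theorems 3 and 5).
- We prove that a strong, flat non-negative signal leaves a single strict local optimum. This covers planted cliques of size at least $11\sqrt d$ (Theorem 6).
- We show that the random signs are needed, and that they do not remove the hardness caused by the regularizer (Theorem 13).

Table 1: Guarantees for (1) with $g=0$. The last two rows hold with probability $1-\delta$, and $w^*$ is a strict global optimum.

| Algorithm | Reference | Assumption | Fraction of the optimum |
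|---|---|---|---|
| MBSPA, VRSPA | Metel and Takeda (2019) | none | stationarity only |
| Truncated eigenvector | Property 2 | none | $1/2$ |
| Low-rank search | Asteris et al. (2014) | spectral decay | $1-\epsilon$ |
| Message passing | Montanari and Richard (2016) | Gaussian spiked model | $1-\epsilon$ |
| LSA | Corollary 10 | random signs | $1-\epsilon-O(\lVert w^*\rVert_4^2\sqrt{\log(2/\delta)})$ |
| ALSA | Theorem 12 | random signs | $1-\epsilon$ |

## 2 Background

We keep $A$ fixed and randomize the orthant. Let

$$O_s:=\{w:s_iw_i\ge0\text{ for all }i\},\qquad R(w):=\frac{w^TAw}{\|w\|^2},\qquad \mathrm{OPT}(s):=\max_{0\ne w\in O_s}R(w).$$

We may assume that an algorithm is given $A$ and $s$ separately. Given only $M=D_sAD_s$, it draws fresh signs $s'$ and works with $A'=D_{s'}MD_{s'}$ on $O_{s'}$. This is the same instance, and $s'$ is independent of $A'$.

For $S\subseteq[d]$, the vector $w_S$ agrees with $w$ on $S$ and is zero elsewhere, and $\mathbb R^S$ is the space of such vectors. Let $\Lambda(S):=\lambda_{\max}(A_{SS})$, with $\Lambda(\emptyset):=0$. We write $H$ for a uniformly random subset of $[d]$, or of $F$ when a set $F$ of free coordinates is specified.

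A unit vector $w\in O_s$ is *stationary* if

$$(Aw)_i=R(w)w_i\ \text{ when }w_i\neq0,\qquad s_i(Aw)_i\le0\ \text{ when }w_i=0. \tag{2}$$

Local maximizers of $R$ are taken among the unit vectors of $O_s$. They are stationary.

A symmetric matrix is *generic* if no principal submatrix has an eigenvector with a zero entry. Almost every symmetric matrix is generic, since the eigenvectors of a Gaussian orthogonal ensemble are uniformly distributed. We pass to other matrices by *persistence*: if $A_j\to A$ and $w$ is a strict local maximizer for $A$, then there are local maximizers $w_j\to w$ for $A_j$. They are obtained by maximizing over a small closed neighbourhood of $w$.

**Property 1.** Let $A\succeq0$, and let $w\in\mathbb R^S$ be a unit eigenvector of $A_{SS}$. Every nonzero $y\in\mathbb R^S$ satisfies $R(y)\ge(1-\|w-y\|^2)R(w)$.

*Proof.* We have $y^TAw=R(w)\,y^Tw$. The Cauchy–Schwarz inequality for $A$ gives $R(y)\ge R(w)(y^Tw)^2/\|y\|^2$. The last ratio is one minus the squared distance from $w$ to the line through $y$. ∎

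**Property 2.** If $A\succeq0$, then $\mathrm{OPT}(s)\ge\lambda_{\max}(A)/2$ for every $s$.

*Proof.* Write a top unit eigenvector as $y-y'$, where $y,y'\in O_s$ have disjoint supports. Then $\sqrt{\lambda_{\max}(A)}\le\sqrt{\mathrm{OPT}}\,(\|y\|+\|y'\|)\le\sqrt{2\,\mathrm{OPT}}$. ∎

We use two inequalities of Talagrand. For a family $\mathcal A$ of subsets, let
$$d_{\mathcal A}(S):=\sup_{\alpha\ge0,\ \|\alpha\|=1}\ \min_{S'\in\mathcal A}\sum_{i\in S\triangle S'}\alpha_i.$$
Then for $t\ge0$ (Talagrand, 1995),

$$\mathbb P(H\in\mathcal A)\,\mathbb P(d_{\mathcal A}(H)\ge t)\le e^{-t^2/4}. \tag{3}$$

For a real set function $\phi$, let $\Delta_i:=\phi(H\cup\{i\})-\phi(H\setminus\{i\})$. For a universal constant $C_0$ (Talagrand, 1994),

$$\operatorname{Var}\phi(H)\le C_0\sum_i\frac{\|\Delta_i\|_{L^2}^2}{\log\left(e\|\Delta_i\|_{L^2}/\|\Delta_i\|_{L^1}\right)}, \tag{4}$$

where terms with $\Delta_i\equiv0$ are omitted.

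We measure complexity by the number of projected gradient steps and symmetric eigenvalue problems of order at most $d$.

## 3 Local optima of $R(w)$

**Theorem 3.** Let $A$ be symmetric and generic. For each nonempty $S$ there are exactly two pairs $(s,w)$ such that $w$ is a local maximizer in $O_s$ with support $S$. In both, $w$ is a top eigenvector of $A_{SS}$ and is a strict local maximizer. Hence, for every set function $\phi$,

$$\mathbb E_s\sum_{w\text{ local maximizer in }O_s}\phi(\operatorname{supp}w)=2\,\mathbb E\left[\phi(H)\mathbf 1_{H\neq\emptyset}\right]. \tag{5}$$

The expected number of local maximizers is $2-2^{1-d}$, and the expected number of stationary points is $d$.

*Proof.* Let $w\in\mathbb R^S$ be a unit eigenvector of $A_{SS}$. Its eigenvalue is simple, since a larger eigenspace would contain a vector with a zero entry. Its entries on $S$ are nonzero. For $i\notin S$ we have $(Aw)_i\ne0$, since otherwise $w$ would be an eigenvector on $S\cup\{i\}$ with a zero entry. Thus (2) holds for exactly one $s$. Every stationary point arises in this way, so their expected number is $2^{-d}\sum_S2|S|=d$.

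If $w$ is a local maximizer, it is also one on the sphere of $\mathbb R^S$, so it is a top eigenvector. Conversely, let $w$ be a top eigenvector and put $Q=R(w)I-A$. For $w+p\in O_s$,
$$(w+p)^TQ(w+p)=2\sum_{i\notin S}|(Aw)_i||p_i|+p^TQp\ge c\|p_{S^c}\|+p_S^TQp_S$$
for some $c>0$ and all sufficiently small $p$. The right side is positive unless $p$ is a multiple of $w$. So $w$ is a strict local maximizer. Each $S$ has two top unit eigenvectors, which gives (5). ∎

**Corollary 4.** For every $A\succeq0$, the expected number of strict local maximizers is less than 2, and for all $\lambda$,
$$\mathbb P(\mathrm{OPT}\ge\lambda)\le2\,\mathbb P(\Lambda(H)\ge\lambda).$$

*Proof.* For generic $A$, apply (5). In general take a generic $A'$ with $\|A'-A\|\le\eta$. Then $\mathbb P(\mathrm{OPT}\ge\lambda)\le2\mathbb P(\Lambda(H)\ge\lambda-2\eta)$. Let $\eta\to0$, using persistence for the count. ∎

The next result confines the locally optimal values to a window whose width depends on how concentrated the maximizers are.

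**Theorem 5.** Let $A\succeq0$ and $\delta\in(0,1)$. Put $t:=\sqrt{8\log(4/\delta)}$ and $q:=\min\{\lambda:\mathbb P(\Lambda(H)\le\lambda)\ge\delta/4\}$. With probability at least $1-\delta$, every strict local maximizer $w$ satisfies

$$(1-t\|w\|_4^2)R(w)\le q\le R(w). \tag{6}$$

On this event, if $w^*$ is a strict global maximizer, every strict local maximizer has value at least $(1-t\|w^*\|_4^2)\mathrm{OPT}$.

*Proof.* First let $A$ be generic, and put $\mathcal A=\{S:\Lambda(S)\le q\}$. We have $\mathbb P(\Lambda(H)<q)\le\delta/4$, and (3) gives $\mathbb P(d_{\mathcal A}(H)\ge t)\le\delta/4$. By (5), with probability at least $1-\delta$ the support $S$ of every local maximizer $w$ satisfies $\Lambda(S)\ge q$ and $d_{\mathcal A}(S)<t$. The first condition says $R(w)\ge q$.

Taking $\alpha_i=w_i^2/\|w\|_4^2$, the second condition gives $S'\in\mathcal A$ with $\|w_{S\setminus S'}\|^2<t\|w\|_4^2$. Property 1 with $y=w_{S\cap S'}$ yields
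$$q\ge\Lambda(S')\ge(1-t\|w\|_4^2)R(w).$$
If $y=0$ this is immediate, as the right side is not positive.

For general $A$, approximate by generic positive definite matrices. The quantile $q$ is continuous in $A$, so a violation of (6) would persist. ∎

For a delocalized optimum the relative gap is $O(d^{-1/2})$ at fixed $\delta$. This order is attained by $A=\mathbf 1\mathbf 1^T/d$, whose two locally optimal values are the fractions of positive and of negative signs.

As an example, let the data have i.i.d. symmetric entries with unit variance and finite fourth moment, and let $d/n\to\alpha\in(0,\infty)$. Then $\Lambda(H)\to(1+\sqrt{\alpha/2})^2$ in probability (Yin et al., 1988). By Corollary 4 and (6), the optimal value and the values of all strict local maximizers have the same limit. This agrees with the noise level found by Montanari and Richard (2016) for Gaussian data.

We now add a signal whose signs are not randomized.

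**Theorem 6.** Let $W$ be any symmetric matrix. Let $v\ge0$ be a unit vector with support $K$ of size $k$ and smallest nonzero entry $v_{\min}$. Assume

$$\beta kv_{\min}^2>5\left(\lambda_{\max}(W)-\lambda_{\min}(W_{KK})\right). \tag{7}$$

With probability at least $1-2^{1-k/13}$, the matrix $M=D_sWD_s+\beta vv^T$ has exactly one strict local maximizer $w$ in the non-negative orthant. It is the unique global maximizer, and $(v^Tw)^2>4/5$.

*Proof.* We first show that local maximizers use more than a fifth of $K$. Suppose that all of the finitely many matrices $W+\beta(D_sv_T)(D_sv_T)^T$ with $T\subseteq K$ are generic. Let $w$ be a local maximizer for $M$ with support $S$, and put $T=S\cap K$.

Replacing $v$ by $v_T$ does not increase the objective on the orthant, and leaves it unchanged at $w$. So $D_sw$ is a local maximizer in $O_s$ for $W+\beta(D_sv_T)(D_sv_T)^T$. Given $S$, there are at most $2^{|T|}$ such matrices, and by Theorem 3 each allows two values of $s$. The probability that some local maximizer has $|T|\le k/5$ is therefore at most
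$$2^{1-k}\sum_{j\le k/5}\binom kj2^j\le2^{1-k}\,8^{k/5}(5/4)^k\le2^{1-k/13}.$$

Otherwise every local maximizer has value
$$\lambda_{\max}(M_{SS})\ge\lambda_{\max}(M_{TT})\ge\lambda_{\min}(W_{KK})+\beta kv_{\min}^2/5.$$
By persistence, this lower bound holds with the same probability for the strict local maximizers of any $W$. By (7) it exceeds $\lambda_{\max}(W)$.

Now let $w$ be any stationary point with value $\lambda>\lambda_{\max}(W)$. Put $P=\lambda I-D_sWD_s\succ0$ and $m=v^Tw$. Then $w^TPw=\beta m^2$, so $m>0$. By (2), $w$ is the unique minimizer of the strictly convex function $y^TPy-2\beta m\,v^Ty$ over $y\ge0$, with minimum $-\beta m^2$.

Hence $y^T(\lambda I-M)y>0$ for all $y\ge0$ with $v^Ty=m$ and $y\ne w$. The same inequality holds for $y\neq0$ with $v^Ty=0$. By scaling, $w$ is the unique global maximizer.

Finally, a global maximizer has value at least $v^TMv\ge\beta+\lambda_{\min}(W_{KK})>\lambda_{\max}(W)$, so it is unique and strict. It satisfies $\beta m^2\ge\beta+\lambda_{\min}(W_{KK})-\lambda_{\max}(W)>4\beta/5$, because $kv_{\min}^2\le1$. ∎

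Consider the $\pm1$ adjacency matrix of $G(d,1/2)$ with a clique planted on $K$. It equals $W+kvv^T$ with $v=\mathbf 1_K/\sqrt k$ and $W_{KK}=-I$, and the law of $W$ is sign-invariant. Also $\lambda_{\max}(W)\le(2+o(1))(\sqrt d+\sqrt k)$ with high probability (Füredi and Komlós, 1981). So for $k\ge11\sqrt d$ there is exactly one strict local maximizer, with probability $1-o(1)$.

Cliques of this order can already be found spectrally (Alon et al., 1998), or by a discrete descent from a suitable start (Gheissari et al., 2025). The new statement is the absence of any other strict local optimum.

## 4 Level search algorithm

The algorithm tries to reach a prescribed level $\lambda$. For use in Section 5, it accepts a set $F$ of free coordinates and an *anchor* $u$, which is either zero or a unit vector vanishing on $F$. For $S\subseteq F$, let $\Lambda_u(S)$ be the maximum of $R$ on $\mathbb Ru+\mathbb R^S$, or zero if this space is trivial. In Sections 4 and 5 we scale so that $A\succeq0$ and $\lambda_{\max}(A)=1$.

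> **Algorithm 1: Level search algorithm (LSA)**
>
> **Input:** $u$, $F$, $\lambda\in[0,1]$, $\epsilon,\delta\in(0,1)$
>
> Set $\eta=\epsilon^2/36$, $\sigma=\eta\sqrt{\delta/(2d)}$, $\theta=\sigma\delta/(8d^{3/2})$ and $Q=\lambda I-A$.
>
> Sample $b\sim N(0,\sigma^2I)$ in $\mathbb R^F$. If $\|b\|>\eta$, stop without output.
>
> Let $\psi(x)=\frac12(u+x)^TQ(u+x)-b^Tx$ on $\mathbb R^F$. Start at $x=0$ and repeatedly apply the first rule whose condition holds.
>
> 1. If $y=u+x$ is nonzero and $R(y)\ge\lambda-\epsilon$, **output** $y$.
> 2. Let $x^+$ be the projection of $x-\nabla\psi(x)$ onto $O_s\cap\mathbb R^F$. If $\|x^+-x\|>\theta$, set $x\leftarrow x^+$.
> 3. Let $S=\{i:|x_i|>\theta\}$. If $Q_{SS}$ has a unit eigenvector $p$ with eigenvalue below $-\theta$, choose its sign so that $p^T\nabla\psi(x)\le0$ and set $x\leftarrow x+\theta p$.
> 4. Stop without output. We say that LSA *stalls at* $S$.

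Every iterate $x$ lies in $O_s$, so the output is feasible whenever $u\in O_s$.

### 4.1 Convergence analysis

Approximate second-order points of quadratic programs are known to be computable in polynomial time (Ye, 1998). Our task is to show that few orthants contain one at which LSA can stall. Put $\rho:=2\theta\sqrt d=\sigma\delta/(4d)$ and

$$\mathcal C_S:=\left\{z\in\mathbb R^F:\ \left\|(Q(u+z_S))_F-z_{F\setminus S}-b\right\|\le\rho\right\}.$$

This set is convex and does not depend on $s$. The next two lemmas are proved in Sections A and B of the supplementary material.

**Lemma 7.** LSA stops after $O(d^6\epsilon^{-6}\delta^{-9/2})$ iterations. If it stalls at $S$, then $\mathcal C_S$ meets $O_s$ and $\Lambda_u(S)<\lambda+\epsilon$.

**Lemma 8.** For each $S\subseteq F$, the expected number of closed orthants of $\mathbb R^F$ which meet $\mathcal C_S$ is at most $(1+\rho/\sigma)^{|F|}\le1+\delta/2$.

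Lemma 8 needs no assumption on the conditioning of $Q$, which is what allows arbitrary data.

**Theorem 9.** Let $u$ and $F$ be chosen independently of $s$. LSA outputs a vector $y$ with $R(y)\ge\lambda-\epsilon$ with probability at least
$$\mathbb P(\Lambda_u(H)\ge\lambda+\epsilon)-\delta.$$

*Proof.* Markov's inequality gives $\mathbb P(\|b\|>\eta)\le\sigma^2d/\eta^2=\delta/2$. Since $s$ is independent of $b$, Lemma 8 shows that $\mathcal C_S$ meets $O_s$ with probability at most $2^{-|F|}(1+\delta/2)$. By Lemma 7, the probability of stalling is at most
$$\sum_{S:\ \Lambda_u(S)<\lambda+\epsilon}2^{-|F|}(1+\delta/2)\le\mathbb P(\Lambda_u(H)<\lambda+\epsilon)+\delta/2.\qquad∎$$

**Corollary 10.** Take $u=0$ and $F=[d]$.

(a) LSA reaches the value $\lambda-\epsilon$ with probability at least $\frac12\mathbb P(\mathrm{OPT}\ge\lambda+\epsilon)-\delta$.

(b) Run LSA for every $\lambda\in\epsilon\mathbb Z\cap[0,1]$. Let $y$ be the best output, or any nonzero feasible vector if there is none. With probability at least $1-3\delta$, every strict local maximizer $w$ satisfies
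$$R(y)\ge\left(1-\sqrt{8\log(4/\delta)}\,\|w\|_4^2\right)R(w)-3\epsilon.$$

(c) For all $\lambda$, $\ \mathbb P(\Lambda(H)\ge\lambda)\le\mathbb P(\mathrm{OPT}\ge\lambda)\le2\,\mathbb P(\Lambda(H)\ge\lambda)$.

*Proof.* Part (a) combines Theorem 9 and Corollary 4.

For (b), by Theorem 5 it suffices to reach $q-3\epsilon$, which is trivial if $q<\epsilon$. Otherwise take the largest grid point $\lambda\le q-\epsilon$. That run succeeds with probability at least $1-\delta/4-\delta$, and $\lambda-\epsilon\ge q-3\epsilon$.

For the lower bound in (c) we may assume $\lambda\in(0,1]$. Apply Theorem 9 at level $\lambda-\epsilon$ and let $\epsilon,\delta\to0$. ∎

## 5 Anchored level search algorithm for arbitrary optima

LSA is nearly optimal when $\Lambda(H)$ is concentrated. Concentration can fail, but deleting a bounded number of coordinates restores it. If the optimum has little mass on those coordinates, little is lost. Otherwise we guess its entries there, merge them into the anchor and repeat.

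The use of bounded total influence follows Friedgut (1998) and Feldman and Vondrák (2016). The successively smaller error tolerances follow the strong regularity method of Alon et al. (2000).

Given $u$ and $F$, define $I_i:=\mathbb E[\Lambda_u(H\cup\{i\})-\Lambda_u(H\setminus\{i\})]$ for $i\in F$. For $\gamma\in(0,1)$, put
$$\tau(\gamma):=\exp\left(-\frac{8C_0}{\epsilon^2\gamma}\right),\qquad k(\gamma):=\lceil4/\tau(\gamma)\rceil.$$

The routine $\mathrm{Prune}(u,F,\gamma)$ estimates every $I_i$ by sampling. If some estimate exceeds $3\tau/4$, it deletes that coordinate from $F$ and starts again. It returns $F$ when no estimate exceeds $3\tau/4$, or after $k$ deletions. We write $\hat u=u/\|u\|$, with $\hat0=0$.

> **Algorithm 2: Anchored level search algorithm (ALSA)**
>
> **Input:** $\epsilon\in(0,1/20]$, $\delta\in(0,1)$
>
> Set $m=\lceil1/\epsilon\rceil$ and $N_0=1$. The only node of depth 0 is $(J,u)=(\emptyset,0)$.
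>
> **For** $t=0,\dots,m-1$, set $\gamma_t=\delta/(7mN_t)$, $k_t=k(\gamma_t)$ and $N_{t+1}=N_t(1+2\sqrt{k_t}/\epsilon)^{k_t}$. For each node $(J,u)$ of depth $t$:
>
> 1. Set $F=\mathrm{Prune}(\hat u,[d]\setminus J,\gamma_t)$ and $P=[d]\setminus(J\cup F)$.
> 2. If $u\in O_s$, run $\mathrm{LSA}(\hat u,F,\lambda,\epsilon,\gamma_t)$ for every $\lambda\in\epsilon\mathbb Z\cap[0,1]$.
> 3. If $t<m-1$, create a child $(J\cup P,u+p)$ for every $p\in\mathbb R^P$ with entries in $(\epsilon/\sqrt{k_t})\mathbb Z\cap[-1,1]$.
>
> **Output:** the best vector found, normalized, or any feasible unit vector if none was found.

### 5.1 Convergence analysis

The following lemma is proved in Section C of the supplementary material.

**Lemma 11.** With $O(\tau^{-2}\log(kd/\gamma))$ samples per estimate, Prune returns, with probability at least $1-\gamma$, a set $F$ for which
$$\mathbb P\left(|\Lambda_u(H)-\mathbb E\Lambda_u(H)|\ge\epsilon\right)\le\gamma.$$

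**Theorem 12.** For every $A\succeq0$, ALSA outputs a unit vector $w\in O_s$ with
$$R(w)\ge(1-14\epsilon)\,\mathrm{OPT}(s),$$
with probability at least $1-\delta$ over uniform $s$ and its own randomness. It uses at most $C(\epsilon,\delta)\,d^6$ projected gradient steps and eigenvalue problems, where $C(\epsilon,\delta)$ does not depend on $A$ or $d$.

*Proof.* There are at most $N_t$ nodes of depth $t$, and $N_t$, $k_t$, $\gamma_t$ depend only on $\epsilon$ and $\delta$. The complexity follows from Lemmas 7 and 11.

The tree and its sets $F$ are constructed independently of $s$. For the analysis, suppose that LSA is run at every node, and that its output is discarded when $u\notin O_s$. Consider a node of depth $t$, and put
$$\mu:=\mathbb E\Lambda_{\hat u}(H),\qquad V:=\max\{R(y):0\ne y\in\mathbb Ru+(O_s\cap\mathbb R^F)\},$$
with $V=0$ if this set is empty. Except with probability $\gamma_t$, the conclusion of Lemma 11 holds at this node. Given this, we bound two further events.

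First, $V<\mu+\epsilon$ except with probability $4\gamma_t$. If $u=0$ this follows from Corollary 4. Otherwise, compress $A$ to the orthonormal system $\{\hat u\}\cup\{e_i:i\in F\}$ and give $\hat u$ an independent random sign. For at least one value of that sign, the compressed problem has optimal value $V$. Corollary 4 then gives
$$\tfrac12\mathbb P(V\ge\mu+\epsilon)\le2\,\mathbb P(\Lambda_{\hat u}(H)\ge\mu+\epsilon)\le2\gamma_t.$$

Second, if $\mu\ge2\epsilon$, some run of LSA reaches $\mu-4\epsilon$ except with probability $2\gamma_t$. This is Theorem 9 at the largest grid point $\lambda\le\mu-2\epsilon$.

The total failure probability over all nodes is at most $\sum_t7\gamma_tN_t=\delta$. Assume from now on that no failure occurs.

Let $w^*$ be a global maximizer. Starting from the root, always choose the child whose $p$ is $w^*_P$ rounded towards zero. This gives nodes $(J_t,u_t)$ with sets $F_t$ and $P_t$, for $t=0,\dots,m-1$. Each $u_t$ lies in $O_s$, vanishes outside the support of $w^*$, and satisfies
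$$\|u_t-w^*_{J_t}\|^2\le t\epsilon^2\le\epsilon.$$

The sets $P_t$ are disjoint, so $\|w^*_{P_t}\|^2\le1/m\le\epsilon$ for some $t$. At that node, $y=u_t+w^*_{F_t}$ satisfies $\|y-w^*\|^2\le2\epsilon$. Property 1 gives $V\ge R(y)\ge\mathrm{OPT}-2\epsilon$.

It follows that $\mu>\mathrm{OPT}-3\epsilon$, which is at least $2\epsilon$ by Property 2. So LSA finds a vector of value at least $\mu-4\epsilon\ge\mathrm{OPT}-7\epsilon$. It is feasible because $u_t\in O_s$. Since $\mathrm{OPT}\ge1/2$, the result follows. ∎

The recursion for $N_t$ makes $C(\epsilon,\delta)$ a tower of exponentials of height $O(1/\epsilon)$. ALSA establishes tractability and is not intended as a practical method.

## 6 Hardness results

The MCP regularizer with parameters $\kappa,\nu>0$ is $g(w)=\sum_ig_0(w_i)$, where $g_0(t)=\kappa|t|-t^2/(2\nu)$ for $|t|\le\nu\kappa$, and $g_0(t)=\nu\kappa^2/2$ otherwise.

**Theorem 13.**

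(a) There is a constant $\epsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm approximates $\mathrm{OPT}(\mathbf 1)$ within a factor $1-\epsilon_0$ for all $A\succeq0$.

(b) Given $0\preceq A\preceq2dI$ and MCP parameters $\kappa,\nu$, let
$$\mathrm{OPT}_g(s):=\max\{w^TAw-2g(w):w\in O_s,\ \|w\|\le1\}.$$
It is NP-hard to distinguish the case where $\mathrm{OPT}_g(s)\le d+1$ for every $s$ from the case where $\mathrm{OPT}_g(s)\ge d+3$ for every $s$.

The proof is in Section D of the supplementary material. Part (a) is implicit in the work of Bassirian et al. (2024) on quantum proofs with non-negative amplitudes, and our proof uses their rigidity idea. Part (b) shows that the guarantee of Corollary 10(a) cannot be extended to MCP of general strength unless NP = RP.

## 7 Conclusion

We have shown that, for every data set, random feature signs make non-negative PCA approximable to any fixed accuracy and confidence in polynomial time. The local optima in a random orthant correspond to ordinary principal components of a random half of the features, and a robust version of this correspondence controls a local search. Random signs do not remove the hardness caused by a general MCP regularizer. It remains open whether Theorem 12 holds with complexity polynomial in $1/\epsilon$ and $1/\delta$.

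## Supplementary Material

### A Proof of Lemma 7

We have $\|Q\|\le1$. Rule 2 decreases $\psi$ by at least $\theta^2/2$, by the standard projected gradient inequality. Rule 3 decreases it by at least $\theta^3/2$.

At any iterate where rule 1 does not apply, $y=u+x$ satisfies $y^TQy\ge\epsilon\|y\|^2$. As $\|b\|\le\epsilon$ and $\|x\|\le\|y\|$,
$$\tfrac12\ge\psi(0)\ge\psi(x)\ge\epsilon\left(\tfrac12\|y\|^2-\|y\|\right)\ge-\tfrac12.$$
So there are at most $2\theta^{-3}+2$ iterations, which is the stated bound. The same display gives $\|y\|\le3/\sqrt\epsilon$.

Suppose that LSA stalls at $S$, and put $r=x^+-(x-\nabla\psi(x))$. By the form of the projection, $r\in O_s$, and $r_i=0$ whenever $x_i^+\ne0$. For $i\in S$ we have $|x_i|>\theta\ge|x_i^+-x_i|$, so $r_S=0$.

Also $\|\nabla\psi(x)-r\|\le\theta$ and $\|x-x_S\|\le\theta\sqrt d$. With $\tilde y=u+x_S$ this gives

$$\|(Q\tilde y)_F-r-b\|\le\rho. \tag{8}$$

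Hence $x_S+r\in\mathcal C_S\cap O_s$.

Let $\xi$ be a unit vector in $\mathbb Ru+\mathbb R^S$. Write $\xi=a\tilde y+p$ with $a=u^T\xi\in[-1,1]$. Then $p\in\mathbb R^S$ and $\|p\|\le4/\sqrt\epsilon$. We have three bounds:

- $\tilde y^TQ\tilde y\ge y^TQy-2\|y\|\theta\sqrt d\ge-3\rho/\sqrt\epsilon$;
- $\|(Q\tilde y)_S\|\le\rho+\eta$, by (8);
- $p^TQp\ge-\theta\|p\|^2$, because rule 3 does not apply.

Since $\theta\le\rho\le\eta$,
$$\xi^TQ\xi\ge-\frac{3\eta}{\sqrt\epsilon}-\frac{16\eta}{\sqrt\epsilon}-\frac{16\eta}\epsilon\ge-\frac{35\eta}\epsilon>-\epsilon.$$
Thus $\Lambda_u(S)<\lambda+\epsilon$. This also holds if the space is trivial. ∎

### B Proof of Lemma 8

We use a geometric form of Pajor's (1985) version of the Sauer–Shelah lemma.

**Property 14.** The number of closed orthants which meet a convex set $\mathcal C\subseteq\mathbb R^N$ is at most the number of sets $I\subseteq[N]$ such that $\mathcal C$ contains a point $z$ with $z_I=0$.

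*Proof.* We use induction on $N$, the case $N=0$ being trivial. Let $\mathcal C'$ be the projection of $\mathcal C$ onto the first $N-1$ coordinates, and let $\mathcal C''=\mathcal C\cap\{z_N=0\}$. Each orthant of $\mathbb R^{N-1}$ has two extensions to $\mathbb R^N$. If at least one extension meets $\mathcal C$, the orthant meets $\mathcal C'$. If both do, then by convexity it also meets $\mathcal C''$.

So the count for $\mathcal C$ is at most the sum of the counts for $\mathcal C'$ and $\mathcal C''$. By induction, these are bounded by the numbers of admissible sets $I$ which omit and which contain $N$, respectively. ∎

*Proof of Lemma 8.* Suppose that $\mathcal C_S$ contains a point with $z_I=0$. Then $b$ is within distance $\rho$ of the image of $\{z:z_I=0\}$ under a fixed affine map of $\mathbb R^F$. This image has codimension at least $|I|$.

Along each of $|I|$ orthonormal directions normal to it, $b$ must lie in a fixed interval of length $2\rho$. This has probability at most $(2\rho/(\sigma\sqrt{2\pi}))^{|I|}\le(\rho/\sigma)^{|I|}$. By Property 14, the expected number of orthants is at most
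$$\sum_{I\subseteq F}(\rho/\sigma)^{|I|}=(1+\rho/\sigma)^{|F|}\le e^{\delta/4}\le1+\delta/2.\qquad∎$$

### C Proof of Lemma 11

Prune makes at most $(k+1)d$ estimates of means of variables in $[0,1]$. By Hoeffding's inequality, all are accurate to within $\tau/4$ with probability at least $1-\gamma$. Assume that they are.

A deleted coordinate has $I_i>\tau/2$, and its deletion lowers $\mathbb E\Lambda_u(H)$ by $I_i/2>\tau/4$. This mean lies in $[0,1]$, so there are fewer than $k$ deletions. Hence Prune ends with $I_i\le\tau$ for all $i\in F$.

Let $\xi$ be a unit vector attaining $\Lambda_u(S)$. Apply Property 1 to the compression of $A$ to $\mathbb Ru+\mathbb R^S$. It gives $\Lambda_u(S)-\Lambda_u(S\setminus\{i\})\le\xi_i^2$ for $i\in S$, and this is trivial if $\xi_i^2=1$. Therefore
$$\sum_{i\in F}I_i=2\,\mathbb E\sum_{i\in H}\left(\Lambda_u(H)-\Lambda_u(H\setminus\{i\})\right)\le2.$$

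Now apply (4) to $\phi=\Lambda_u$. Since $0\le\Delta_i\le1$, we have $\|\Delta_i\|_{L^2}^2\le\|\Delta_i\|_{L^1}=I_i$.

- If $\|\Delta_i\|_{L^2}\le I_i^{3/4}$, the $i$th term is at most $I_i\sqrt\tau\le4I_i/\log(1/\tau)$.
- Otherwise its denominator is at least $\frac14\log(1/\tau)$, and the same bound holds.

Thus $\operatorname{Var}\Lambda_u(H)\le8C_0/\log(1/\tau)=\epsilon^2\gamma$. Chebyshev's inequality completes the proof. ∎

### D Proof of Theorem 13

(a) Let $B$ be the adjacency matrix of a cubic graph on $N$ vertices, and let $c$ be the smallest fraction of edges left uncut by a bipartition. Unless P = NP, $c$ cannot be approximated within some additive constant (Alimonti and Kann, 2000). The matrix $L=(I+B/3)/2$ satisfies $0\preceq L\preceq I$, and $c=\min_{\xi\in\{\pm1\}^N}\xi^TL\xi/N$.

For $w=(w',w'')\in\mathbb R^{2N}$, put $a=(w'+w'')/\sqrt2$ and $y=(w'-w'')/\sqrt2$. Non-negative unit vectors correspond to $|y|\le a$ and $\|a\|^2+\|y\|^2=1$. For $\eta\in(0,1)$, define $A\succeq0$ by
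$$w^TAw=\frac{(\mathbf 1^Ta)^2}{2N}+y^T(I-\eta L)y.$$
Taking $a=\mathbf 1/\sqrt{2N}$ and $y=\xi/\sqrt{2N}$ shows that $\mathrm{OPT}\ge3/4-\eta c/2$.

For any feasible $w$, let $\bar a$ be the mean entry of $a$. Put $e_1=\|a\|^2-\|y\|^2\geq0$, $e_2=\|a-\bar a\mathbf 1\|^2$ and $r^2=e_1+e_2$. Then
$$w^TAw=\tfrac34-\tfrac{e_1}4-\tfrac{e_2}2-\eta\,y^TLy.$$
Each of $\|a-|y|\|$, $\|a-\bar a\mathbf 1\|$ and $|\bar a\sqrt N-1/\sqrt2|$ is at most $r$. So $y$ is within $3r$ of a vector $\xi/\sqrt{2N}$, and $y^TLy\ge c/2-5r$. This gives
$$w^TAw\le\tfrac34-\tfrac{\eta c}2+5\eta r-\tfrac{r^2}4\le\tfrac34-\tfrac{\eta c}2+25\eta^2.$$
A $(1-\eta^2)$-approximation of $\mathrm{OPT}$ therefore determines $c$ to within $O(\eta)$. Take $\eta$ to be a sufficiently small constant.

(b) Given a graph on $d$ vertices and an integer $r\ge2$, it is NP-hard to distinguish clique number at most $r$ from clique number at least $8r$ (Arora and Safra, 1998). Let $B$ be the adjacency matrix and put $A=B+dI$. Choose $\kappa,\nu$ with $\nu\kappa=1/(4d^2)$ and $\nu\kappa^2=1-1/r$.

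Suppose that the clique number is at most $r$. For $\|w\|\le1$, let $S=\{i:|w_i|\ge\nu\kappa\}$. Then $\|w-w_S\|\le\nu\kappa\sqrt d$, so $w^TAw\le w_S^TAw_S+1$. Wilf's (1986) bound gives $\lambda_{\max}(B_{SS})\le(1-1/r)|S|$, while $2g(w)\ge(1-1/r)|S|$. Thus $w^TAw-2g(w)\le d+1$.

Suppose that the clique number is at least $8r$. For every $s$, there is a clique $T$ with $|T|\ge4r$ on which $s$ is constant. One of the vectors $\pm\mathbf 1_T/\sqrt{|T|}$ lies in $O_s$, and its value is
$$d+|T|-1-(1-1/r)|T|\ge d+3.\qquad∎$$

## References

Adler, I. and Megiddo, N. (1985). A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. *J. ACM* 32.

Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237.

Alon, N., Fischer, E., Krivelevich, M. and Szegedy, M. (2000). Efficient testing of large graphs. *Combinatorica* 20.

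Alon, N., Krivelevich, M. and Sudakov, B. (1998). Finding a large hidden clique in a random graph. *Random Structures Algorithms* 13.

Arora, S. and Safra, S. (1998). Probabilistic checking of proofs: a new characterization of NP. *J. ACM* 45.

Asteris, M., Papailiopoulos, D. and Dimakis, A. (2014). Nonnegative sparse PCA with provable guarantees. *ICML*.

Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Average-case integrality gap for non-negative principal component analysis. arXiv:2012.02243.

Bassirian, R., Fefferman, B. and Marwaha, K. (2024). Quantum Merlin-Arthur and proofs without relative phase. *ITCS*.

Fattahi, S. and Sojoudi, S. (2020). Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. *J. Mach. Learn. Res.* 21.

Feldman, V. and Vondrák, J. (2016). Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM J. Comput.* 45.

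Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.

Füredi, Z. and Komlós, J. (1981). The eigenvalues of random symmetric matrices. *Combinatorica* 1.

Gheissari, R., Jagannath, A. and Xu, Y. (2025). Finding planted cliques using gradient descent. *SIAM J. Math. Data Sci.*

Haimovich, M. (1983). The simplex algorithm is very good! On the expected number of pivot steps and related properties of random linear programs. Technical report, Columbia University.

Metel, M. R. and Takeda, A. (2019). Stochastic proximal methods for non-smooth non-convex constrained sparse optimization. arXiv:1905.10188.

Montanari, A. and Richard, E. (2016). Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Trans. Inform. Theory* 62.

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

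Seeger, A. (1999). Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions. *Linear Algebra Appl.* 292.

Talagrand, M. (1994). On Russo's approximate zero-one law. *Ann. Probab.* 22.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

Todd, M. J. (1986). Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. *Math. Program.* 35.

Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* 11.

Wilf, H. S. (1986). Spectral bounds for the clique and independence numbers of graphs. *J. Combin. Theory Ser. B* 40.

Ye, Y. (1998). On the complexity of approximating a KKT point of quadratic programming. *Math. Program.* 80.

Yi, Y. and Neykov, M. (2020). Non-sparse PCA in high dimensions via cone projected power iteration. arXiv:2005.07587.

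Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78.
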